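# An optimal convex approximation of displacement constraints in network design, with a hardness result for general trusses

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nonconvex problem of designing a structure of minimum weight under a common bound on all its displacements. Suppose that the element stiffness matrices have nonpositive off-diagonal entries and nonnegative row sums, and that the loads are nonnegative. Then one semidefinite program yields a feasible design within a factor $1+\frac14\ln(2N-1)$ of the global optimum, where $N$ is the largest ratio of a total load to its smallest nonzero entry. Our main result is that this factor is asymptotically the best possible: for an absolute constant $C$, achieving $\frac14\ln N-C\ln\ln N$ is NP-hard, even for one load. In that reduction one design variable controls several bars. For independently sized unit bars and a load with entries in $\{0,1\}$, a factor $c\ln N$ remains NP-hard for some $c>0$. For general plane trusses with $n$ bars, every factor $2^{\mathrm{poly}(n)}$ is NP-hard.

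**Keywords** Nonconvex optimization · Displacement constraints · Inner convex approximation · Semidefinite programming · Hardness of approximation · Truss topology design

## 1 Introduction

The subject of this paper is the design problem

$$(P)\quad\begin{array}{ll}\min&\sum_{i=1}^n t_i\\ \text{s.t.}&f_k^TA(t)^{-1}f_k\le\gamma,\quad k=1,\dots,K,\\ &\|A(t)^{-1}f_k\|_\infty\le\rho,\quad k=1,\dots,K,\\ &t_i\ge\epsilon,\quad i=1,\dots,n.\end{array}$$

Here $t_i$ is the volume of the $i$-th element, $f_1,\dots,f_K\in\mathbb R^M$ are nonzero loads, and $\gamma,\rho,\epsilon>0$. The stiffness matrix is $A(t)=\sum_i t_iA_i$ with $A_i\succeq0$, and it is assumed to be positive definite for $t>0$. We also treat the companion problem

$$(Q)\quad\min_{t\in T}\ \max_{k}\ \|A(t)^{-1}f_k\|_\infty,$$

where $T$ is a nonempty polytope in the open positive orthant, given for instance by a weight budget and bounds on the volumes.

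Problem (P) is the truss topology design problem of Beck, Ben-Tal and Tetruashvili [2] with $l_\infty$ displacement constraints and without stress constraints. Their *sequential parametric convex approximation (SPCA)* method replaces the feasible set by a sequence of convex subsets in order to reach a KKT point. The weight of such a point can be arbitrarily far from optimal (see Example 3.4). It is therefore natural to ask how close to the *global* optimum an inner convex approximation, or any other efficient method, can be guaranteed to come.

We answer this question for *network structures* (Property M below) under nonnegative loads. The class contains trusses whose nodes move in one common direction, resistor networks, and standard discretizations of membranes and heat conductors. The answer depends on the *load spread*

$$N=\max_k\frac{\|f_k\|_1}{\min\{(f_k)_v:(f_k)_v>0\}}.\tag{1.1}$$

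For a single load made of equal forces, $N$ is the number of loaded nodes. Our results are the following.

- For network structures with any number of nonnegative loads, one semidefinite program solves (P), and another solves (Q), within the factor
$$\alpha(N)=1+\tfrac14\ln(2N-1)$$
(Theorem 3.2). For example, $\alpha(1)=1$ and $\alpha(10^6)<4.7$.
- Unless P = NP, no polynomial time method improves the leading term $\frac14\ln N$ for either problem, even for one load (Theorem 4.3). For (P), the proof uses one element made of several bars.
- If every element is a single bar of unit length and there is one load with entries in $\{0,1\}$, then (P) is still NP-hard to approximate within $c\ln N$ for some $c>0$ (Theorem 4.5). We do not determine the best constant for this subclass.
- For general plane trusses, (P) is NP-hard to approximate within any factor $2^{\mathrm{poly}(n)}$ (Theorem 5.1). Some structural assumption is thus unavoidable.

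The semidefinite program itself has a history. In circuit design, $\|A(t)^{-1}f\|_\infty$ is the Elmore delay, and Vandenberghe, Boyd and El Gamal [15] proposed optimizing a generalized eigenvalue, the dominant time constant, in its place. Comparisons between the two quantities are also familiar for the torsion function [13, 16] and for hitting times of reversible Markov chains [1], where the standard spectral argument gives the factor $1+\frac12\ln N$. Our contributions are the constant $\frac14$ in this setting and, above all, the lower bounds, which apply to every polynomial time algorithm.

In structural optimization, displacement constraints have been treated by bilevel programming [8] and by branch-and-bound [12], and NP-hardness for discrete member sizes goes back to [18]. Approximation and hardness results for electrical networks are given in [4, 9, 17]. In those works the difficulty comes from a discrete choice of edges, whereas here all variables are continuous and the only nonconvexity is the displacement bound. Our result for (Q) is similar in spirit to Roughgarden's theorem on the hardness of detecting Braess's paradox [10].

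Section 2 states the assumptions and the method, and Sect. 3 proves the guarantee. The lower bounds for networks occupy Sect. 4. General trusses are treated in Sect. 5.

## 2 The semidefinite approximation method

We call a structure a *network structure* if it has the following property.

**Property M** *Every matrix $A_i$ has nonpositive off-diagonal entries and nonnegative row sums.*

We refer to the indices $1,\dots,M$ as nodes, and add a node $0$, the *ground*, whose displacement is zero.

*Example 2.1* In a *bar network*, element $i$ is a bar of length $l_i$ between two nodes $v,w$, and $x^TA_ix=(x_v-x_w)^2/l_i^2$. The stiffness of the bar is $t_i/l_i^2$. This is also the model of a resistor network with wire volumes $t_i$, in which (P) bounds the largest voltage drop. Property M is preserved when several bars share a design variable. It also holds for linear finite elements for the Laplace operator on nonobtuse simplices.

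Under Property M, for every $t\ge0$ there are numbers $c_{vw}\ge0$ such that

$$x^TA(t)x=\sum_{\{v,w\}}c_{vw}(x_v-x_w)^2,\qquad x_0=0,\tag{2.1}$$

where the sum is over pairs from $\{0,\dots,M\}$. Consequently, if $A(t)u=f$, then

$$\sum_{v=1}^M f_v(x_v-x_0)=\sum_{\{v,w\}}c_{vw}(u_v-u_w)(x_v-x_w)\quad\text{for all }x_0,\dots,x_M\in\mathbb R.\tag{2.2}$$

The next lemma recalls two classical facts, the maximum principle and Barta's eigenvalue bound.

**Lemma 2.2** *Suppose that Property M holds, and let $f\ge0$ be nonzero.*

i. *If $t>0$, then $u=A(t)^{-1}f$ is nonnegative and attains its maximum at a loaded node.*

ii. *If $t\ge0$, $A(t)u=f$ and $0\le u_v\le\rho$ for all $v$, then $\rho A(t)\succeq\operatorname{Diag}(f)$.*

*Proof*

i. Let $x$ be obtained by applying to the entries of $u$ a nondecreasing 1-Lipschitz function that vanishes at $0$. Then (2.1) and (2.2) give $x^TA(t)x\le f^Tx$. For $x=\min(u,0)$ this forces $x=0$. The same holds for $x=\max(u-\beta,0)$, where $\beta\geq0$ is the largest displacement of a loaded node.

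ii. Let $y\in\mathbb R^M$, $y_0=0$ and $\delta>0$. Apply (2.2) with $x_v=y_v^2/(u_v+\delta)$. Since $(a-b)(y_v^2/a-y_w^2/b)\le(y_v-y_w)^2$ for $a,b>0$, we obtain
$$\sum_v\frac{f_vy_v^2}{\rho+\delta}\le\sum_v\frac{f_vy_v^2}{u_v+\delta}\le y^TA(t)y.$$
Now let $\delta\to0$. □

Part ii provides a convex relaxation of the displacement constraint. The method solves this relaxation and scales the result.

> **Semidefinite Approximation Method:**
>
> **Step 1.** Compute an optimal solution $t^*$ of
> $$(R)\quad\begin{array}{ll}\min&\sum_{i=1}^nt_i\\ \text{s.t.}&\gamma A(t)\succeq f_kf_k^T,\quad\rho A(t)\succeq\operatorname{Diag}(f_k),\quad k=1,\dots,K,\\ &t_i\ge\epsilon,\quad i=1,\dots,n.\end{array}$$
> **Step 2.** Return $\alpha(N)t^*$.

The first matrix inequality is the usual equivalent form of the compliance constraint [3]. Taking all $t_i$ equal and large gives a strictly feasible point and a bound on the solution. Hence (R) can be solved to any prescribed relative accuracy in polynomial time.

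## 3 Approximation analysis and example

The guarantee rests on the following converse of Lemma 2.2, ii.

**Proposition 3.1** *Suppose that Property M holds. Let $t>0$, and let $f\ge0$ be a nonzero load of spread at most $N$. If $\tau A(t)\succeq\operatorname{Diag}(f)$, then*
$$\|A(t)^{-1}f\|_\infty\le\alpha(N)\,\tau.$$

*Proof* By scaling $t$ we may assume that $\tau=1$. Write $A=A(t)$ and $u=A^{-1}f$. By Lemma 2.2, it suffices to bound $u_v$ at a loaded node $v$. Let $g=A^{-1}e_v\ge0$, so that $u_v=f^Tg$. From $f_vg_v^2\le g^TAg=g_v$ we get $g_v\le1/f_v$.

Put $b=1/(2\|f\|_1)$ and define

$$\psi(s)=\begin{cases}s/(2\sqrt b),&0\le s\le2b,\\ \sqrt{s-b},&s\ge2b,\end{cases}\qquad\Psi(s)=\int_0^s\psi'(z)^2\,dz.$$

Then $s\le b+\psi(s)^2$ for all $s\ge0$. By the Cauchy–Schwarz inequality,
$$(\psi(s)-\psi(s'))^2\le(s-s')(\Psi(s)-\Psi(s')).$$
Applying $\psi$ and $\Psi$ entrywise and using (2.1), we find

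$$u_v\le b\|f\|_1+\sum_wf_w\psi(g_w)^2\le\tfrac12+\psi(g)^TA\psi(g)\le\tfrac12+g^TA\Psi(g)=\tfrac12+\Psi(g_v).$$

Finally, $\Psi$ is increasing and $1/f_v\ge2b$, so

$$\Psi(g_v)\le\Psi(1/f_v)=\frac12+\frac14\ln\Big(\frac{2\|f\|_1}{f_v}-1\Big)\le\frac12+\frac14\ln(2N-1).\qquad\square$$

**Theorem 3.2** *Suppose that Property M holds and that all loads are nonnegative.*

i. *The design $\alpha(N)t^*$ is feasible for (P), and its weight is at most $\alpha(N)$ times the optimal value.*

ii. *Let $(\hat t,\hat\lambda)$ maximize $\lambda$ subject to $t\in T$ and $A(t)\succeq\lambda\operatorname{Diag}(f_k)$ for all $k$. Then the objective value of $\hat t$ in (Q) is at most $\alpha(N)$ times the optimal value.*

*Proof*

i. By Lemma 2.2, (R) is a relaxation of (P), which gives the bound on the weight. By Proposition 3.1, the displacements of $\alpha(N)t^*$ are at most $\rho$. The remaining constraints are preserved because $\alpha(N)\ge1$.

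ii. By Lemma 2.2, the optimal value of (Q) is at least $1/\hat\lambda$. By Proposition 3.1, the value of $\hat t$ is at most $\alpha(N)/\hat\lambda$. □

*Remark 3.3* If $X_P$ and $X_R$ denote the feasible sets of (P) and (R), we have shown that
$$\alpha(N)X_R\subseteq X_P\subseteq X_R.$$
Thus a single inner convex approximation captures the entire feasible set up to the factor $\alpha(N)$. The SPCA method preserves feasibility and does not increase the weight [2, Lemma 2.2]. When it is started at $\alpha(N)t^*$, all its iterates inherit the global guarantee.

*Example 3.4* Take a bar network with the bars $\{0,1\}$, $\{0,2\}$, $\{1,2\}$ of lengths $1,L,1$, where $L>1$. Let $f=(1,1)^T$, $\rho=1$, $\gamma=3$ and $\epsilon<L^{-2}$.

The design $(1,L^2,\epsilon)$ has displacements $u=(1,1)^T$. Its active constraints are $u_1\le1$, $u_2\le1$ and $t_3\ge\epsilon$. Their gradients are linearly independent, and the KKT conditions hold with the positive multipliers
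$$1-\epsilon(L^2-1),\qquad L^2+\epsilon(L^2-1),\qquad1.$$
This design is therefore a strict local minimizer, and its weight exceeds $L^2$. However, $(4,\epsilon,2)$ is feasible and has weight $6+\epsilon$. The semidefinite approximation is within $\alpha(2)<1.28$ of the optimum for every $L$.

## 4 Hardness of approximation for network structures

We say that a problem is *NP-hard to approximate within* a given factor if a polynomial time algorithm that always returns a feasible design within this factor of the optimum would imply P = NP. From now on there is a single load $f$. In (P) we always take $\rho=1$ and $\gamma=\|f\|_1$, which makes the compliance constraint redundant.

### 4.1 Flow paths and pruned designs

Consider a bar network with $t>0$, $f\ge0$ and $u=A(t)^{-1}f$. The force in a bar $e$, from its end $v$ to its end $w$, is $s_{vw}=t_e(u_v-u_w)/l_e^2$. A path is *downhill* if $u$ strictly decreases along it, and its *drop* is the total decrease.

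The forces form an acyclic flow from the loaded nodes to the ground. By flow decomposition [11], this flow is a sum of downhill paths $P$ that end at the ground, with weights $\omega_P>0$. The paths that start at $v$ have total weight $f_v$. We call them the *flow paths*. The *cost* of a downhill path is
$$\operatorname{cost}(P)=\sum_{e\in P}l_e^2/\Delta_e,$$
where $\Delta_e$ is the drop along $e$.

**Lemma 4.1** *In a bar network with $f\geq0$ the following hold.*

i. *For $t>0$ we have $\sum_et_e\ge\sum_P\omega_P\operatorname{cost}(P)$. A downhill path that contains a subpath of length $L$ and drop $\Delta$ has cost at least $L^2/\Delta$.*

ii. *Suppose that a tree of bars rooted at the ground carries a total load $F$, and that its nodes are within distance $d$ of the ground along the tree. Then the tree, taken alone, can be sized with weight at most $Fd^2$ so that its displacements lie in $[0,1]$.*

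*Proof* A bar with force of magnitude $s_e>0$ has volume $s_el_e^2/\Delta_e$. This gives the first claim of part i, and the second is the Cauchy–Schwarz inequality. For part ii, let $s_e$ be the load routed through $e$ and put $t_e=d\,l_es_e$. The displacement of each node is then its distance from the ground divided by $d$, and $\sum_el_es_e\le Fd$. □

Our constructions use designs in which some bars are absent. The next lemma restores the lower bound on the volumes.

**Lemma 4.2** *Consider a bar network with at most $n$ bars, all of length at least $1$, and a load $f\ge0$ whose smallest nonzero entry is $f_{\min}$. Let $t\ge0$ and $A(t)\bar u=f$, with $0\le\bar u_v\le\beta$ for all $v$. If $t'>0$ and $t_e\le t'_e\le t_e+\epsilon$ for all $e$, then $u=A(t')^{-1}f$ satisfies*
$$(u-\bar u)^TA(t)(u-\bar u)\le\epsilon n\beta^2,\qquad\|u\|_\infty\le\beta+\sqrt{\epsilon n\beta^3/f_{\min}}.$$

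*Proof* Let $d=u-\bar u$ and $E=A(t'-t)$, so that $A(t')d=-E\bar u$ and $0\preceq E\preceq A(t')$. Then
$$d^TA(t')d=-d^TE\bar u\le(d^TA(t')d)^{1/2}(\bar u^TE\bar u)^{1/2}.$$
Hence $d^TA(t)d\le d^TA(t')d\le\bar u^TE\bar u\le\epsilon n\beta^2$. By Lemma 2.2, ii, we have $f_vd_v^2\le\epsilon n\beta^3$ for every $v$. The second bound now follows from Lemma 2.2, i. □

### 4.2 The triangular array

Both reductions of this section use the same arrangement of small networks, called *cells*. Each cell has three distinguished nodes: an *entry*, an *exit* and a *drain*. There is a cell $(j,k)$ for all $1\le k\le j\le R$, and $j$ is its *level*. The cells are connected by bars called *links*:

- the exit of $(j,k)$ is linked to the entry of $(j+1,k)$;
- the drain of $(j,k)$ is linked to the entry of $(j+1,j+1)$.

All entries of level $R+1$ are identified with the ground. We say that a link *ends* at the entry just specified. The cells $(k,k),(k+1,k),\dots,(R,k)$ form *lane* $k$.

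Every cell encodes the same 3-CNF formula, with $r$ variables and $m$ clauses. If the formula is satisfiable, a cell can pass the force of its lane from entry to exit while sending its own load to the drain along a disjoint route. The loads of each level then reach the ground along a lane of their own. If the formula is unsatisfiable, the two routes meet, and the displacements accumulate from level to level. The cells are adapted from standard reductions for disjoint paths and disjoint connected subgraphs [6, 14].

### 4.3 The sharp constant

**Theorem 4.3** *There is an absolute constant $C$ such that, for large $N$, each of the following problems is NP-hard to approximate within $\frac14\ln N-C\ln\ln N$:*

i. *problem (Q) for a bar network with one nonnegative load, where $T$ is a box;*

ii. *problem (P) with Property M and one nonnegative load, where all elements but one are single bars.*

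*For each fixed $\eta>0$, both problems are NP-hard to approximate within $(\frac14-\eta)\ln N$ even when $N$ is polynomially bounded in $n$.*

We first describe the instance of (Q). All bars have unit length, so volumes and stiffnesses coincide.

A cell has *junctions* $a_0,\dots,a_m$. For each literal of clause $i$ there is an *occurrence node*, joined to $a_{i-1}$ and $a_i$ by *thick* bars. The cell also has nodes $z_0,\dots,z_r$. For the $i$-th variable, $z_{i-1}$ and $z_i$ are joined by two paths of *thin* bars. One runs through all the positive occurrences of the variable, and the other through all its negative occurrences. The entry is $a_0$, the exit is $a_m$ and the drain is $z_r$.

Let $\nu$ be the number of thin bars in a cell. For an integer $X\ge4$, put

$$h=\frac1{10\nu^2X^4},\qquad R=\frac Xh.$$

Define the *size* $C_{jk}$ of the cell $(j,k)$ by

$$C_{11}=1,\qquad C_{j+1,k}=(1+h)C_{jk}\quad(k\le j),\qquad C_{j+1,j+1}=h\sum_{k\le j}C_{jk}.$$

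A cell $G$ of size $C_G$ has the following upper bounds $\bar t_e$ and loads.

| Quantity | Value |
|---|---|
| Upper bound on the link from the exit | $(1+h)C_G$ |
| Upper bound on the link from the drain | $hC_G$ |
| Upper bound on each thick bar | $mC_G/h$ |
| Upper bound on each thin bar | $\nu Xh^2C_G$ |
| Load at $z_0$ | $h^2C_G$ |
| Load at $a_0$ | $X^{-2}h^2C_G$ |

For $G\ne(1,1)$, the upper bounds of the links ending at the entry of $G$ add up to $C_G$. The sizes at level $j$ add up to $(1+2h)^{j-1}$, and every size is at least $h$. It follows that

$$\|f\|_1\le he^{2X},\qquad e^X\le(1+2h)^{R-1}\le N\le X^2h^{-2}e^{2X}.\tag{4.1}$$

Finally, $T=\{t:\epsilon\le t_e\le\bar t_e\text{ for all }e\}$, where $\epsilon$ is the smaller of $\min_e\bar t_e$ and $f_{\min}/(8nX^2)$. The instance can be constructed in time polynomial in $\nu$ and $X$.

**Proposition 4.4**

i. *If the formula is satisfiable, some $t\in T$ has $\|A(t)^{-1}f\|_\infty\le1+4/X$.*

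ii. *If it is unsatisfiable, every $t$ with $0<t\le\bar t$ has*
$$\|A(t)^{-1}f\|_\infty\ge\frac X2-\frac14\ln\frac{2X^2}h-h.\tag{4.2}$$

*Proof*

i. Fix a satisfying assignment. In each cell keep a thick path from $a_0$ to $a_m$ through true literals, and the thin path from $z_0$ to $z_r$ through the false literals. These paths are disjoint. Keep all the links. Give the retained bars their maximal volumes and the other bars volume zero. The retained bars form a tree rooted at the ground, and we add up the drops along it.

The drop along a thin path is at most $1/X$, and the drop along a drain link is $h$. Lane $k\ge2$ receives the force $hC_{kk}$ from the drains of level $k-1$. Along the exit links of the lane, this force causes a total drop of at most $\sum_{i\ge1}h(1+h)^{-i}=1$.

The entry loads add to the exit link of $(j,k)$ the force
$$X^{-2}h^2\sum_{i=k}^jC_{ik}\le X^{-2}h(1+h)C_{jk}.$$
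They cause a total drop of at most $RX^{-2}h=1/X$ along the links of a lane. The force in the thick path of $(j,k)$ is at most $3hC_{jk}$, so the thick bars of a lane contribute at most $6h^2R=6hX$.

All displacements are thus at most $1+2/X+h+6hX\le1+3/X$. We assign displacement zero to the unused nodes and raise the zero volumes to $\epsilon$. Lemma 4.2, with $\beta=1+3/X\le2$, gives the claim.

ii. Let $u=A(t)^{-1}f$. We may assume that $\|u\|_\infty\le X$. We apply (2.2) to an exponential test function, in the manner of Davies' method for heat kernel bounds [5]. Put
$$\varphi_v=\exp(-4u_v-4hj)\quad\text{for a node }v\text{ of level }j,$$
so that $\varphi_0=e^{-4h(R+1)}$. For a cell $G$ with entry $a=a(G)$, define

$$D_G=\sum_{v\in G}f_v\varphi_v+\sum_{\text{bars }vw\text{ in }G}s_{vw}(\varphi_w-\varphi_v),\qquad H_G=\sum_{\text{links }va\text{ ending at }a}s_{va}\Big(\frac{\varphi_v}{\varphi_a}-1\Big).$$

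Define $H_0$ in the same way for the links ending at the ground. Then (2.2) becomes

$$\sum_G\big(D_G-\varphi_{a(G)}H_G\big)=\varphi_0(\|f\|_1+H_0).\tag{4.3}$$

*Two bounds on $H_G$.* A link $e=va$ with $\Delta=u_v-u_a$ contributes $t_e\Delta(e^{4h-4\Delta}-1)$ to $H_G$. Whatever the sign of $\Delta$, this is at most $s_{va}(e^{4h}-1)$. Hence

$$H_G\le(e^{4h}-1)J_G,\qquad J_G:=\sum_{\text{links }va\text{ ending at }a}s_{va}.\tag{4.4}$$

Moreover, the contribution is positive only if $0<\Delta<h$. In that case it is at most $4\bar t_e\Delta(h-\Delta)e^{4h}\le\bar t_eh^2e^{4h}$. Hence also

$$H_G\le e^{4h}h^2C_G.\tag{4.5}$$

The argument for (4.4) applies to the ground with $J_0=\|f\|_1$. The right-hand side of (4.3) is therefore at most $\|f\|_1e^{-4X}$.

*The contribution of a cell.* We claim that every cell $G$, with entry $a$, satisfies

$$D_G-\varphi_aH_G\ge\tfrac12f_a\varphi_a.\tag{4.6}$$

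Within a cell, $\varphi$ is a decreasing function of $u$, so all terms of $D_G$ are nonnegative. We shall also use
$$e^{4h}-1\le5h=\frac1{2\nu^2X^4}.$$
Let $Y$ be the set of nodes reachable from $a$ by downhill paths of thick bars, including $a$ itself. We distinguish two cases.

Suppose first that $a_m\notin Y$. The bars that leave $Y$ are thin bars, thick bars, and the links ending at $a$. None of these thick bars carries positive force out of $Y$. Since the load on $Y$ is nonnegative, equilibrium shows that $J_G$ is at most the sum of the absolute forces in the thin bars. Thus $J_G\le\nu^2X^2h^2C_G$, and (4.4) gives $H_G\le f_a/2$. Since $D_G\ge f_a\varphi_a$, inequality (4.6) follows.

Suppose now that $a_m\in Y$, and let $P_0$ be a downhill thick path from $a$ to $a_m$. It contains all the junctions and an occurrence node of each clause. We show that every flow path from $z_0$ meets $P_0$ before it leaves the cell. A flow path that did not would avoid all junctions, and so would run along thin bars to $z_r$. For each variable it would then pass through all occurrences of one of the two literals. Declare these literals false. The occurrence nodes on $P_0$ would all be true, and the formula would be satisfied, a contradiction.

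All nodes of $P_0$ have $\varphi\ge\varphi_a$. So along the initial part of each flow path from $z_0$, the function $\varphi$ increases inside the cell by at least $\varphi_a-\varphi_{z_0}$. Expressing the forces in $D_G$ through the flow paths, we obtain $D_G\ge(f_a+f_{z_0})\varphi_a$. By (4.5),
$$H_G\le(1+5h)h^2C_G\le f_{z_0}+f_a/2.$$
This proves (4.6) in the second case as well.

*Conclusion.* Substitute (4.6) into (4.3) and retain only the cell $(1,1)$, with entry $a$. By (4.1),
$$\tfrac12X^{-2}h^2e^{-4u_a-4h}\le\|f\|_1e^{-4X}\le he^{-2X}.$$
Taking logarithms gives (4.2). □

*Proof of Theorem 4.3* We first transfer the gap of Proposition 4.4 to problem (P). Replace every bar $e$ by two bars in series, with a new unloaded node between them. The first of the two has stiffness $t_0\bar t_e$, where the design variable $t_0$ is common to all $e$. The second has its own variable $t_e$ and stiffness $\Gamma t_e$, where $\Gamma=2X(X+1)\sum_e\bar t_e$. The lower bound on all variables is $\epsilon/\Gamma$.

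Property M holds and $N$ is unchanged. Each pair acts as a single bar with stiffness
$$c_e=\Big(\frac1{t_0\bar t_e}+\frac1{\Gamma t_e}\Big)^{-1}\le t_0\bar t_e,$$
and the displacement of its middle node lies between those of its ends.

If $(t_0,t)$ is feasible for (P), then $c/t_0\le\bar t$ is a design of the original network with displacements at most $t_0$. For an unsatisfiable formula, the weight is therefore at least the right-hand side of (4.2).

For a satisfiable formula, let $t^\circ$ be the design of Proposition 4.4, i, and let $\beta=1+4/X\le2$. Take $t_0=(1+1/X)\beta$, and choose $t_e$ so that $c_e=\beta t_e^\circ$. Then $\epsilon\le\Gamma t_e\le2(X+1)\bar t_e$. The resulting design is feasible, and its weight is at most $t_0+1/X\le1+7/X$.

For both problems it is thus NP-hard to distinguish an optimal value of at most $1+7/X$ from one of at least $X/2-O(\ln(\nu X))$. By (4.1), the ratio of these two values is at least
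$$\tfrac14\ln N-O(\ln(\nu X)),$$
with an absolute implied constant. Recall that $\ln N\ge X$. The choice $X=\nu$ proves the first assertion. For the second, take $X=\lceil\kappa\ln\nu\rceil$ with a sufficiently large constant $\kappa=\kappa(\eta)$. Then $N$ is polynomial in $\nu$ by (4.1). □

### 4.4 Independently sized bars

The preceding proof relies on the designer being unable to reinforce individual links cheaply. We now show that the logarithmic barrier persists when every bar may be made arbitrarily thick.

**Theorem 4.5** *There is a constant $c>0$ such that, for large $N$, problem (P) is NP-hard to approximate within $c\ln N$, even for bar networks with unit lengths and one load $f\in\{0,1\}^M$. In the instances constructed, $\ln N=\Theta(\ln n)$.*

*Proof* By Håstad's theorem [7], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $1/10$ of the clauses. Given a formula with $m$ clauses and $r\le3m$ variables, where $m$ is large, put

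$$R=\lceil\log_2m\rceil,\qquad p=5R2^R,\qquad S=2pr\,4^{R+1}.$$

For $1\le k\le j\le R+1$, let

$$\sigma_{jk}=2^{-j-k}S,\qquad F_{jk}=4^{j+k}pm.$$

The $\sigma_{jk}$ are integers not smaller than $2pr$, and the product $\Omega=F_{jk}\sigma_{jk}^2$ does not depend on $(j,k)$.

We describe the network with integer lengths and loads. A bar of length $l$ stands for a path of $l$ unit bars. A load $F$ at a node stands for $F$ pendant nodes, each attached by a unit bar and carrying a unit load.

The cell $(j,k)$ contains $p$ copies of the formula on disjoint sets of variables. The $pr$ variables are numbered copy by copy. The cell is built as follows.

- There are junctions $a_0,\dots,a_{pr}$. The entry is $a_0$ and the exit is $a_{pr}$.
- The $i$-th variable has two *literal nodes*. Each is joined by unit bars to $a_{i-1}$, to $a_i$ and to the drain.
- Each of the $pm$ clauses has a *clause node*, joined to its three literal nodes by bars of length $\sigma_{jj}$.
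- Every clause node has load $4^{j+k}$, and the drain has load $F_{jk}$.

Every link ending at the entry of $(j,k)$ has length $\sigma_{jk}$. We set $\epsilon=1/n$. Both $n$ and $N$ lie between $m$ and a fixed power of $m$.

*Satisfiable formulas.* For each $k=2,\dots,R+1$ we route the loads of level $k-1$ along a tree. Each clause is connected through a true literal to the drain of its cell. The drains are connected by their links to lane $k$, and the lane is followed to the ground through the false literals. These $R$ trees meet only at the ground.

The $k$-th tree carries the load $\sum_{i<k}2F_{k-1,i}\le F_{kk}/6$. Its depth is at most
$$2+\sigma_{k-1,k-1}+\sigma_{kk}+\sum_{j=k}^R(2pr+\sigma_{j+1,k})\le8\sigma_{kk}.$$
By Lemma 4.1, ii, it can be sized with weight at most $11\Omega$. Now add $\epsilon$ to all volumes and double the design. By Lemma 4.2 the result is feasible, and its weight is at most $24R\Omega$.

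*Formulas far from satisfiable.* Suppose that every assignment violates at least $1/10$ of the clauses. Let $t$ be feasible, with displacements $u$ and weight $W$. We show that

$$W\ge\frac{\Omega(R-1)^2}{320}.\tag{4.7}$$

We may assume that $W<\Omega R^2$. Call a drain *$\theta$-low* if its displacement is at most $\theta$. Call a clause node *$\theta$-low* if all three of its literal nodes have displacement at most $\theta$. For a cell $G$, let $\theta_G\in[0,1]$ be the least $\theta$ for which the $\theta$-low nodes of $G$ carry a load of at least $F_G/20$.

We first observe the following.

> (∗) If a downhill path inside $G$ runs from the entry $a$ to the exit or the drain, and visits at most $p/2$ clause nodes, then $u_a\ge\theta_G$.

Indeed, if the path visits the drain, then the drain is $u_a$-low. Otherwise the path crosses all $p$ copies of the formula, and in at least $p/2$ of them it visits no clause node. In each such copy it passes through one literal of every variable. Declaring these literals false violates at least $m/10$ clauses, and these clauses are $u_a$-low. Their total load is at least $F_G/20$, which proves (∗).

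Let $W_G$ be the sum of $\omega_P\operatorname{cost}(P)$ over the flow paths that start in $G$. By Lemma 4.1, $\sum_GW_G\le W$. Fix a cell $G$ of level $j<R$. Among the flow paths carrying the loads of its $\theta_G$-low nodes, there is a path $P$ with

$$\operatorname{cost}(P)\le20W_G/F_G.\tag{4.8}$$

Before it first leaves $G$, this path reaches a node of displacement at most $\theta_G$.

Consider the first time that $P$ passes from level $j+1$ to level $j+2$. Its last arrival at level $j+1$ before that time was along a link ending at the entry $a'$ of some cell $G'$. From there it ran inside $G'$ to the exit or the drain.

Suppose that it visited more than $p/2$ clause nodes of $G'$. Then its length is at least $p\sigma_{j+1,j+1}\ge p2^{-R}\sigma_G=5R\sigma_G$, while its drop is at most $1$. Lemma 4.1 and (4.8) give $W_G\ge25R^2\Omega/20$, contrary to our assumption on $W$.

Hence (∗) applies, and $u_{a'}\ge\theta_{G'}$. The link by which $P$ arrived at $a'$ has length $\sigma_{G'}$, and its drop is positive and at most $\theta_G-\theta_{G'}$. Using Lemma 4.1 and (4.8) again, we conclude that

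$$\theta_G>\theta_{G'},\qquad W_G\ge\frac\Omega{20}\cdot\frac{(\sigma_{G'}/\sigma_G)^2}{\theta_G-\theta_{G'}}.$$

Starting from $G_1=(1,1)$ and iterating, we obtain cells $G_1,\dots,G_R$, one at each level. The differences $\theta_{G_j}-\theta_{G_{j+1}}$ add up to at most $1$. The ratios $\sigma_{G_{j+1}}/\sigma_{G_j}$ have product at least $\sigma_{RR}/\sigma_{11}=4^{-(R-1)}$. By the Cauchy–Schwarz and arithmetic-geometric mean inequalities,

$$W\ge\frac\Omega{20}\Big(\sum_{j=1}^{R-1}\frac{\sigma_{G_{j+1}}}{\sigma_{G_j}}\Big)^2\ge\frac\Omega{20}\Big(\frac{R-1}4\Big)^2.$$

This is (4.7). The ratio between the two cases is at least $(R-1)^2/(7680R)$, and $\ln N=\Theta(R)$. □

## 5 General truss topology design problems

We now drop Property M. Take a plane truss with Young modulus $1$, and a bar whose ends $v,w$ have positions differing by the vector $d\in\mathbb R^2$. Its matrix is given by
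$$u^TA_iu=\frac{\big(d^T(u_v-u_w)\big)^2}{\|d\|_2^4}.$$
As usual, a node may be free, fixed, or supported on a roller. One free node, acting as a lever, is enough to rule out any comparable guarantee.

**Theorem 5.1** *For every fixed positive integer $c$, problem (P) for plane trusses is NP-hard to approximate within $2^{n^c}$. This holds for a single load made of equal parallel forces, and with all nodes but one either fixed or on horizontal rollers.*

*Proof* Given a 3-CNF formula, take the graph of one cell from the proof of Theorem 4.5 with $p=1$, without subdivisions or pendant nodes. Join its exit and its drain to the ground, and denote its entry by $a$.

Number the nodes $0,\dots,M_0$, with the ground as node $0$, and place node $i$ at $(i,i^2)$. Fix the ground and put the other nodes on horizontal rollers. Apply a horizontal unit force at the drain and at each clause node. This truss is a bar network whose effective lengths $\|d\|_2^2/|d_1|$ lie between $1$ and $L=5M_0^3$.

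Let $0<\delta<1$. Add an unloaded free node $w$ at the position $a+(1,\delta)$. Join it to $a$ and to a new fixed node at $w+(1,0)$. The two new bars are not parallel, so by equilibrium at $w$ they carry no force and have no strain. They do not affect the rest of the truss, and
$$u_w=(0,u_a/\delta).$$
The constraint $\|u\|_\infty\le1$ therefore says that all displacements of the network are at most $1$ and that $u_a\le\delta$. We set $\epsilon=(\delta/(nL))^2$.

Suppose that the formula is satisfiable. Route the loads through true literals and the drain to the ground. By Lemma 4.1, ii, this takes weight at most $9L^2(m+1)$. Give unit volume to each bar of the path from $a$ through the false literals and the exit to the ground. The displacements on this path are zero. Now add $\epsilon$ to all volumes. By Lemma 4.2, the displacements of the network are at most $2$. The first bound of that lemma, with the Cauchy–Schwarz inequality along the path, gives
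$$u_a^2\le nL^2\cdot\epsilon n=\delta^2.$$
After doubling we have a feasible design of weight at most $W_0=18L^2(m+1)+2n+2$, which does not depend on $\delta$.

Suppose that the formula is unsatisfiable, and let $t$ be feasible. Let $Y$ be the component of $a$ in the subgraph induced by the network nodes of displacement at most $\delta$. Then $Y$ contains the ground. Otherwise all network bars leaving $Y$ would carry positive force into $Y$, and equilibrium would be impossible under a nonnegative load.

Take a simple path in $Y$ from $a$ to the ground. Either it contains a loaded node, or it passes through one literal of every variable. In the second case, some clause has all its literal nodes on the path. In both cases there is a unit load all of whose flow paths visit a node, other than the ground, of displacement at most $\delta$. Each of these paths has cost at least $1/\delta$. By Lemma 4.1, the weight is at least $1/\delta$.

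The choice $\delta=2^{-n^c}/(2W_0)$ has polynomial bit size and separates the two cases by a factor larger than $2^{n^c}$. □

*Remark 5.2* Without the node $w$, the same proof applies to a bar network in which one node has its own displacement bound $\delta$. Theorem 3.2 therefore cannot be extended to arbitrary node-dependent bounds either, unless P = NP.
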